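# Towards Inference Delivery with Shared Capacities: Allocating and Serving Online with a Single 1 − 1/e Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference delivery networks (IDNs) place machine learning models on nodes between the edge and the cloud. The throughput of each model is shared by all the requests that reach it. The known regret guarantee for IDNs treats the capacity left to each request type as an external input, although the policy's own decisions produce it. We ask what can be guaranteed once this feedback is included, against the best static allocation served with full knowledge of the requests. We show that the existing policy, INFIDA, can then collect an arbitrarily small fraction of the optimal gain. Any replacement faces two obstacles: allocating in polynomial time costs a factor $1-1/e$, and so does serving requests online. We prove that this factor needs to be paid only once. Under shortest-path or tree routing, a distributed policy achieves $O(\sqrt T)$ $(1-1/e)$-regret for arbitrary arrival orders, respects every budget, and reconfigures each node $O(\sqrt T)$ times. When the gain of a model varies by a factor $\theta$ across routes, the same policy attains a ratio of at least $1/(2+\ln\theta)$, and no policy can exceed $1/(1+\ln\theta)$.

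## I. Introduction

An inference request can often be answered by several models, which differ in accuracy, speed, and distance from the user. Si Salem, Castellano, Neglia, Pianese, and Araldo [1] introduced inference delivery networks to exploit this choice. They also proposed INFIDA, a distributed policy that learns where to place models and has sublinear $(1-1/e)$-regret.

A deployed model, unlike a cached file, can serve only a limited number of requests per time slot. Requests from different sources therefore compete for it. In [1], this competition is summarized by *potential available capacities*, which record how much of a model the other request types have left over. The analysis lets an adversary fix these numbers in advance. In a running network, however, they depend on the allocation just drawn, on the arrival order, and on the serving rule.

This leads to our question. *What fraction of the optimal gain can an IDN secure when it has to live with the capacities that its own decisions leave?*

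Two hard problems are now stacked. Allocation contains welfare maximization with coverage valuations, and serving contains online bipartite matching. Each has optimal ratio $1-1/e$, so composing optimal algorithms for the two stages only guarantees $(1-1/e)^2\approx 0.40$. In online welfare maximization, the same two obstacles provably combine and lower the ratio to $1/2$ [2]. We show that in IDNs they do not. Our contributions are the following:

1. We show that INFIDA has no constant-factor guarantee when it is fed the capacities it generates, even on a tree with constant demand (Sec. III).
2. We propose BIDA (BId-based Distributed Allocation), in which models bid for requests and nodes learn what to host from the winning bids (Sec. IV).
3. We prove that BIDA has $O(\sqrt T)$ $(1-1/e)$-regret against the best static allocation with optimal offline serving, and we extend the result to route-dependent gains (Sec. V).
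4. We show that either obstacle alone makes $1-1/e$ optimal, and that the serving rule of [1] permits exactly $1/2$ (Sec. VI).

## II. Related Work

The analysis of INFIDA follows the relaxation and rounding approach used for cache networks [3]. It was later extended to all weighted sums of budget-additive functions under matroid constraints [4]. In these works, the reward function of a slot does not depend on the decision drawn in that slot, and the order of requests plays no role. Work on edge clouds does model shared capacities [5], but schedules requests with knowledge of the demand.

Placement followed by online matching has been studied in inventory management. The closest paper is by Epstein and Ma [6], who obtain a ratio of $(1-(1-1/d)^d)/2$ for stochastic demand when each request has at most $d$ eligible warehouses. Their model differs from ours in its rewards and constraints. Their guarantee, like the framework it builds on, is the *product* of a placement ratio and a matching ratio. We avoid this product, and we make no stochastic assumption.

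For a fixed allocation, serving is online matching. The ratio $1-1/e$ is attained by Ranking [7] and its vertex-weighted version [8], and one rank per capacitated server suffices [9]. With route-independent gains, our serving rule is vertex-weighted Ranking with one rank per node. We use the gain-splitting and vertex-deletion arguments of [10], [11]. Hartline [12] identified these arguments with the smoothness analysis of first-price auctions [13], and noted that bidding half the value yields the greedy bound. For weights that vary within a range, logarithmic ratios are known for one resource [14] and for matching [15]. All these matching results compare the algorithm with the optimum *on the same servers*. Our comparator may use entirely different ones.

Learning from prices rather than from counterfactual payoffs is the idea of no-envy learning [16], which our update follows. Gairing [17] obtained $1-1/e$ through local utilities in covering games, which have neither capacities nor online arrivals. Our new step is an inequality that holds for the whole set of models hosted by a node (Lemma C.3). It lets a single family of bids account for both the serving loss and the allocation loss (Lemma C.4).

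## III. Inference System Design

We use the system of [1] and make the arrival order explicit.

### A. Compute Nodes and Models

Let $\mathcal V$ be the set of nodes. Each task $i$ has a catalog $\mathcal M_i$, and $\mathcal M$ is the disjoint union of the catalogs. At node $v$, model $m$ has size $s^v_m$ and can serve $L^v_m\in\mathbb N$ requests per slot. The budget of $v$, net of permanent repository models, is $b^v$. The feasible allocations are

$$\mathcal X^v=\Big\{S\subseteq\mathcal M:\sum_{m\in S}s^v_m\le b^v\Big\},\qquad \mathcal X=\prod_{v\in\mathcal V}\mathcal X^v .$$

### B. Inference Requests

A request type $\rho=(i,\mathbf p)$ consists of a task and a simple path ending at a repository. The repository model can absorb all requests.

Before the run, an adversary fixes an ordered sequence $\sigma_t$ of requests for every slot $t\le T$. At most $N_v$ requests of a slot have node $v$ on their path. The policy chooses an allocation $x_t\in\mathcal X$ before seeing $\sigma_t$. Each request must then be assigned, on arrival and irrevocably, to the repository or to an unsaturated model for its task on its path.

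### C. Cost Model

We adopt the cost model of [1, Eq. (6)]. Serving with model $m$ at node $v$ costs the path latency up to $v$ plus $d^v_m+\alpha(1-a_m)$, where $d_m^v$ is the inference delay and $a_m$ the accuracy. The *gain* $q^v_{\rho,m}$ is the repository cost minus this cost. It splits into a model term and a route term:

$$q^v_{\rho,m}=q^v_m+\delta^v_\rho . \tag{1}$$

We normalize so that, for each task, the smallest $\delta^v_\rho$ over the types passing through $v$ is zero. For a request $j$ of type $\rho$, we also write $q^v_{j,m}$ and $\delta^v_j$. Let $\Delta>0$ be an upper bound on all gains.

Node $v$ discards the models that have no positive gain there. We assume that each remaining model has $q^v_m>0$, and define the *spread* over the remaining models as

$$\theta=\max_{v,m,\rho}\ q^v_{\rho,m}/q^v_m .$$

The main case is $\theta=1$. Suppose that each task has one repository, and that requests follow shortest paths or a forwarding tree. Then the latency from $v$ to the repository does not depend on the source. Hence $\delta\equiv0$, the assumption holds automatically, and $\theta=1$. This covers the hierarchical networks evaluated in [1]. Gains may still vary arbitrarily across nodes and models.

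### D. Static Optimal Allocations

Let $\mathrm{OPT}(\sigma,x)$ be the largest total gain of an assignment of $\sigma$ that respects the capacities of allocation $x$. Let $G_t$ be the gain that the policy actually collects in slot $t$. We define

$$\psi\text{-Regret}_T=\sup_{\sigma_1,\dots,\sigma_T}\Big\{\psi\max_{x\in\mathcal X}\sum_{t=1}^T\mathrm{OPT}(\sigma_t,x)-\mathbb E\sum_{t=1}^T G_t\Big\}. \tag{2}$$

### E. Potential Available Capacities

In [1], each request goes to the cheapest unsaturated model on its path. We call this rule *cheapest-first*. Let $r^t_\rho$ be the number of type-$\rho$ requests in slot $t$, and $\mathrm{load}^{t,v}_m(\rho)$ the number of them served by $m$ at $v$. INFIDA computes its subgradients from

$$l^{t,v}_{\rho,m}=\min\Big\{L^v_m-\sum_{\rho'\ne\rho}\mathrm{load}^{t,v}_m(\rho'),\ r^t_\rho\Big\}, \tag{3}$$

where the loads of an undeployed model are zero.

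**Proposition III.1.** *For every integer $n\ge2$, there is a tree IDN with $\theta=1$ and constant demand on which a static allocation gains $nT$ under cheapest-first serving, while INFIDA, with learning rate $\eta$ and capacities (3), gains at most $3T+n+1/\eta$ in expectation.*

The proof is in Appendix A. With the rate $\eta=\Theta(T^{-1/2})$ prescribed in [1], the long-run ratio is at most $3/n$. The cause is that an absent model promises its full capacity to every request type at once. Theorem V.1 of [1] is not contradicted, since it concerns capacity sequences fixed in advance.

## IV. BIDA Algorithm

Let $\psi=\psi_\theta$ be the unique solution in $(0,1)$ of

$$\ln\frac1{1-\psi}+\frac{\psi}{1-\psi}\,\ln\theta=1 . \tag{4}$$

Then $\psi_1=1-1/e$. Since $\ln\frac1{1-\psi}\le\frac\psi{1-\psi}$, we also have $\psi_\theta\ge1/(2+\ln\theta)$.

### A. Algorithm Overview

Node $v$ maintains a distribution $y^v_t$ over $\mathcal X^v$. Each slot involves two independent runs of the same serving rule. The *physical* run serves the requests. The *virtual* run only decrements counters, loads no model, and supplies the feedback. This separation lets the physical allocation change rarely.

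Set $H_v=N_v\Delta$ and $\eta_v=H_v^{-1}\sqrt{8|\mathcal M|/T}$.

**Algorithm 1: BIDA on node $v$.** Let $y^v_1$ be uniform on $\mathcal X^v$ and draw $x^v_1\sim y^v_1$. In slot $t$:

1. Draw a seed and serve $\sigma_t$ with $x^v_t$ (Sec. IV-B).
2. Draw a virtual allocation from $y^v_t$ and a virtual seed. Take part in the virtual run on $\sigma_t$, and record its winning bids $\hat\beta_t$ for the requests whose path contains $v$.
3. Form the scores $\Gamma^v_t(S)=\Gamma^v(S,\hat\beta_t)$ (Sec. IV-C) and set $y^v_{t+1}(S)\propto y^v_t(S)\,e^{\eta_v\Gamma^v_t(S)}$.
4. With probability $e^{\eta_v(\Gamma^v_t(x^v_t)-H_v)}$, keep $x^v_{t+1}=x^v_t$. Otherwise draw $x^v_{t+1}\sim y^v_{t+1}$.

Every draw uses fresh private randomness. Step 3 is the exponential weights update [18], and step 4 is the shrinking dartboard coupling [19].

### B. Request Serving

A *seed* is a pair $(\xi,\tau)$ whose law is supported on two segments. Its density is

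$$\frac1{1-\xi}\ \text{ on }\{0<\xi<\psi,\ \tau=1\},\qquad \frac{\psi}{(1-\psi)\tau}\ \text{ on }\{\xi=\psi,\ 1<\tau<\theta\}. \tag{5}$$

The total mass is one by (4).

Let $\underline q^v_i$ be the smallest $q^v_m$ among the models of task $i$ that $v$ has not discarded. Given its seed, node $v$ sets the threshold $h^v_i=(\tau-1)\underline q^v_i$. It *accepts* a request $j$ for task $i$ if it lies on the path of $j$ and $\delta^v_j\ge h^v_i$. Each hosted model $m\in\mathcal M_i$ *bids*

$$\xi\,(q^v_m+h^v_i) \tag{6}$$

on all accepted requests. A request goes to the unsaturated model with the highest bid, and ties follow a fixed order on node–model pairs. We denote the winning bid by $\beta_j$. If there is no bid, the repository serves $j$ and $\beta_j=0$.

When $\theta=1$, nodes accept every request, and each node just scales its gains by one random factor.

The rule needs the same upstream information as cheapest-first, with bids and thresholds in place of costs. The virtual run adds one probe per request, which travels along the path and returns with the winning bid.

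### C. Score Computation

The *score* of $S\in\mathcal X^v$ is the profit that $v$ could make with $S$ if its gains were discounted by $\psi$ and request $j$ had price $\beta_j$:

$$\Gamma^v(S,\beta)=\max_{\mu}\sum_{(j,m)\in\mu}\big(\psi\,q^v_{j,m}-\beta_j\big). \tag{7}$$

Here $\mu$ ranges over the partial assignments of requests passing through $v$ to suitable models of $S$, within their capacities. For $\beta\ge0$, the score lies in $[0,H_v]$ and is nonincreasing in $\beta$. For a distribution $y^v$, we write $\Gamma^v(y^v,\beta)=\sum_S y^v(S)\Gamma^v(S,\beta)$.

### D. State Sampling

Although $\mathcal X^v$ may be exponentially large, the state has a compact form.

**Lemma IV.1.** *The state $y^v_t$ is determined by a table of $|\mathcal M|(N_v+1)$ numbers, which can be updated in polynomial time. For integer sizes, an exact sample takes $O(|\mathcal M|N_v(b^v+1))$ arithmetic operations. For arbitrary sizes, a feasible sample within total variation distance $\epsilon$ of $y^v_t$ takes $\mathrm{poly}(|\mathcal M|,N_v,T,1/\epsilon)$ operations.*

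The proof is in Appendix B.

## V. Theoretical Guarantees

**Theorem V.1.** *BIDA respects all budgets and capacities in every slot, and satisfies*

$$\psi_\theta\text{-Regret}_T\le A\sqrt T,\qquad A=\Delta\sqrt{|\mathcal M|/2}\ \sum_{v\in\mathcal V}N_v .$$

*Each node changes its allocation at most $\sqrt{8|\mathcal M|T}$ times in expectation. In particular, BIDA has sublinear $(1-1/e)$-regret when $\theta=1$.*

*Proof (sketch).* We split the gain of each request into the winning bid and a margin kept by the serving node. The expected margin of a node is at least its score at the bids that would win in its absence. Those bids are independent of its allocation and no larger than the observed ones. Hence the expected gain covers the observed bids plus the average scores of all nodes. Exponential weights makes each average score competitive with the score of any fixed allocation. Finally, bids and scores together dominate $\psi\,\mathrm{OPT}$. Appendices C and D give the full proof. ∎

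With arbitrary sizes, take $\epsilon=1/(|\mathcal V|T^2)$ in Lemma IV.1. The resulting execution can be coupled to agree with the exact one except with probability $O(1/T)$. Both bounds then change only by terms independent of $T$, so the guarantee is achieved in polynomial time.

The reason that the two losses merge is already visible in a single slot.

**Proposition V.2 (independent rounding).** *Let $P$ be any distribution on $\mathcal X$. Suppose that the nodes sample independently from their marginals under $P$ and serve a fixed sequence $\sigma$ online as in Sec. IV-B. Their expected gain is at least $\psi_\theta\,\mathbb E_{x\sim P}\,\mathrm{OPT}(\sigma,x)$.*

For $\theta=1$ and a point mass $P$, this is the guarantee of Ranking. With offline serving, it would be a correlation gap bound [20]. Each of these is tight at $1-1/e$, yet giving up both correlation and hindsight costs no more than giving up one.

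BIDA can also compute a static allocation for a random workload with arbitrary correlations among requests.

**Proposition V.3 (offline solution).** *Let $\mathcal D$ be any distribution on the request sequences of a slot. Run BIDA on $T$ independent samples, and let $\bar x=x_t$ for a uniformly random $t\le T$. Serving a fresh $\sigma\sim\mathcal D$ online with $\bar x$ and fresh seeds yields expected gain at least*

$$\psi_\theta\max_{x\in\mathcal X}\mathbb E_{\sigma\sim\mathcal D}\,\mathrm{OPT}(\sigma,x)-A/\sqrt T .$$

Both propositions are proved in Appendix E.

## VI. Tightness Results

The next theorem embeds known hard instances [2], [7], [14], [21] in IDNs. It applies to centralized policies as well.

**Theorem VI.1.**

*(a) For every $c>1-1/e$, there is an IDN with $\theta=1$ and non-binding budgets on which every policy has $c$-regret $\Omega(T)$.*

*(b) Fix $c>1-1/e$ and $\epsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time policy has $c$-regret at most $T^{1-\epsilon}$ times a polynomial in the instance size. This holds even with $\theta=1$ and non-binding capacities.*

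*(c) For every $\theta>1$ and $c>1/(1+\ln\theta)$, there is an IDN with spread $\theta$ on which every policy has $c$-regret $\Omega(T)$.*

Thus the optimal ratio is exactly $1-1/e$ for $\theta=1$. For every $\theta$, its reciprocal lies between $1+\ln\theta$ and $2+\ln\theta$.

Replacing the serving rule of [1] is necessary to reach $1-1/e$.

**Proposition VI.2.** *For $\theta=1$ and cheapest-first serving, the largest $c$ for which sublinear $c$-regret is always achievable is $1/2$.*

The proofs are in Appendix F.

## VII. Conclusions

We studied IDNs in which the available capacities result from the policy's own decisions. INFIDA can lose an unbounded factor in this setting. BIDA recovers the ratio $1-1/e$ against a comparator that chooses both its allocation and its assignments in hindsight. In the worst case, learning where to place models therefore costs nothing beyond the loss already imposed by serving online.

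Our analysis uses the additive cost structure (1), whereas [1] also allows general cost functions. The exact ratio for $\theta>1$ remains open. So does the optimal ratio on trees, where our guarantee applies but the instances of Theorem VI.1 do not.

## Appendix A. Proof of Proposition III.1

Node $v$ is adjacent to the repository and to $n^2$ access nodes. Every model is costlier at an access node than at the repository, so only $v$ matters. Its budget is 1. There are two tasks, each with a single model of size 1 and gain 1 at $v$.

- Model $a$ has capacity 1. In each slot, every access node sends one request for it.
- Model $b$ has capacity $n$. In each slot, one access node sends $n$ requests for it.

Always hosting $b$ gains $nT$.

On this instance INFIDA starts from $y_a=y_b=1/2$ and hosts exactly one model, drawn with these probabilities. It then multiplies each $y_m$ by $e^{\eta g_m}$ and normalizes. Because $y_m<1$ and $l^{t,v}_{\rho,m}\le r^t_\rho$, the fractional state always needs the repository. The subgradient of [1] is therefore $g_m=\sum_\rho l^{t,v}_{\rho,m}$. By (3), $g_b=n$ in every slot, while $g_a=1$ if $a$ is hosted and $g_a=n^2$ otherwise.

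Let $B_t$ count the slots among the first $t$ in which $b$ is hosted. The log-odds $\lambda_t=\ln(y_{t,a}/y_{t,b})$ satisfy

$$\lambda_t=\eta(n-1)\big[(n+1)B_{t-1}-(t-1)\big].$$

Consider the slots in which $b$ is hosted and $\lambda_t\le\ln n$. Applying this identity to the last of them shows that their number is at most

$$1+\frac T{n+1}+\frac{\ln n}{\eta(n^2-1)} .$$

In a slot with $\lambda_t>\ln n$, model $b$ is hosted with conditional probability below $1/(n+1)$. Such slots add at most $T/(n+1)$ to $\mathbb E B_T$. The total gain is $T+(n-1)B_T$, so its expectation is at most $3T+n+1/\eta$. ∎

## Appendix B. Sampling Algorithm

*Proof of Lemma IV.1.* We drop the superscript $v$. Number the models $1,\dots,M$, grouped by task and, within a task, by nonincreasing $q_m$. For task $i$, sort the values $\psi\delta_j-\beta_j$ of its requests as $z_{i,1}\ge\dots\ge z_{i,n_i}$.

By (1), a best assignment of $k$ requests of task $i$ uses the $k$ largest values $z_{i,l}$ and the $k$ best units of capacity. The increment from $k-1$ to $k$ is nonincreasing in $k$, so the optimum is the sum of the positive increments. Hence

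$$\Gamma(S,\beta)=\sum_{m\in S}g\big(m,o_m(S)\big),\qquad g(m,o)=\sum_{l=o+1}^{\min\{o+L_m,\,n_i\}}(\psi q_m+z_{i,l})^+ .$$

Here $i$ is the task of $m$, and $o_m(S)$ is the total capacity of the earlier models of that task in $S$, truncated at $N_v$. It follows that

$$y_t(S)\propto\prod_{m\in S}Y\big(m,o_m(S)\big),\qquad Y(m,o)=\exp\Big(\eta_v\sum_{t'<t}g_{t'}(m,o)\Big),$$

and $Y$ is the required table.

Define $Z_{M+1}\equiv1$ and

$$Z_m(o,b)=Z_{m+1}(o',b)+\mathbf 1_{\{s_m\le b\}}\,Y(m,o)\,Z_{m+1}(o'',b-s_m). \tag{8}$$

We set $(o',o'')=(o,\min\{N_v,o+L_m\})$ if $m+1$ has the same task as $m$, and $(o',o'')=(0,0)$ otherwise. Starting from $Z_1(0,b^v)$, skip or take each model with probabilities proportional to the two terms of (8). The probabilities telescope to $y_t(S)$. This proves the claim for integer sizes.

For arbitrary sizes, we sparsify as in approximate knapsack counting [22]. After each application of (8), round the result up to a power of $1+\gamma$, where $\gamma\le1$. The rounded functions are nondecreasing in $b$ and take values in $[1,4^Me^{\eta_vH_vT}]$. Each is therefore a step function with $O\big((M+\sqrt{|\mathcal M|T})/\gamma\big)$ pieces, and can be computed by merging two lists of breakpoints.

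Run the same sampler with the rounded functions. It outputs only feasible sets. By telescoping, the probability of $S$ is proportional to $y_t(S)$ times a factor in $[1,(1+\gamma)^M]$. Taking $\gamma=\epsilon/(2M)$ bounds the total variation distance by $\epsilon$. ∎

## Appendix C. Supporting Lemmas for the Proof of Theorem V.1

Fix a request sequence $\sigma$. Given allocations and seeds, split each hosted model into $L^v_m$ *units* of capacity one. Order all units by decreasing bid, then by the fixed tie-breaking order, then by index. Each request takes the first free unit that accepts it.

For a set $W$ of units, *run $W$* is this process with only those units present. Let $D(W)$ be the set of requests that obtain a unit in it.

### A. Comparison of Runs

**Lemma C.1.** *Let $W\subseteq W'$.*

*(a) We have $D(W)\subseteq D(W')$, and every winning bid is at least as large in run $W'$ as in run $W$.*

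*(b) Run $W'$ uses at least $|D(W')\setminus D(W)|$ units of $W'\setminus W$.*

*(c) If $W$ is an initial segment of $W'$, its units serve the same requests in both runs.*

*Proof.* Let $F$ and $F'$ be the sets of free units in the two runs. We show by induction that $F\subseteq F'$. If a request takes a unit $u\in F$ in run $W'$, then $u$ is also its first accepting unit in $F$, so both runs remove $u$. Otherwise $F'$ loses no element of $F$. This invariant gives (a).

By the invariant, every unit of $W$ used in run $W'$ is also used in run $W$. At most $|D(W)|$ of the requests in $D(W')$ are therefore served by $W$, which gives (b).

For (c), a request in run $W'$ reaches $W'\setminus W$ only when no free unit of $W$ accepts it. By induction, the free units of $W$ coincide in the two runs. ∎

Fix a node $v$, and let $\beta^{-v}$ be the winning bids when all its units are deleted. By Lemma C.1(a),

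$$\beta^{-v}\le\beta . \tag{9}$$

For a task $i$, list the units of $v$ in order as $u_1,u_2,\dots$. Their model terms satisfy $q_1\ge q_2\ge\cdots$, and their bids are $\pi_l=\xi(q_l+h)$ with $h=h^v_i$. This order does not depend on the seed, and all these units accept the same requests.

**Lemma C.2.** *If $v$ accepts at least $l$ requests for task $i$ with $\beta^{-v}_j<\pi_l$, then $u_l$ is used.*

*Proof.* Tasks do not interact, so consider task $i$ alone. Let $W'$ be the initial segment of all units that ends at $u_l$, and let $W=W'\setminus\{u_1,\dots,u_l\}$. Then $W$ is an initial segment of the system without $v$, and all its bids are at least $\pi_l$. By Lemma C.1(c), none of the $l$ requests belongs to $D(W)$.

Suppose that $u_l$ is unused. By Lemma C.1(c), it stays free throughout run $W'$, so all $l$ requests belong to $D(W')$. Lemma C.1(b) then shows that run $W'$ uses all of $u_1,\dots,u_l$, a contradiction. ∎

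### B. Bound on the Margin of a Node

The *margin* $U^v$ is the sum of gain minus winning bid over the requests served by the units of $v$. The gain of the slot is thus

$$G=\sum_j\beta_j+\sum_vU^v . \tag{10}$$

**Lemma C.3.** *Fix all allocations and the seeds of all nodes other than $v$. In expectation over the seed of $v$,*

$$\mathbb E\,U^v\ge\Gamma^v(x^v,\beta^{-v}).$$

*Proof.* Both sides are sums over tasks, so fix a task $i$ and write $\underline q=\underline q^v_i$. Let $J$ be the set of its requests in a maximizer of (7), and let $k=|J|$. Sort their values $\beta^{-v}_j$ as $\beta_{(1)}\le\dots\le\beta_{(k)}$. None of these objects depends on the seed of $v$. The contribution of task $i$ to the score is at most

$$\sum_{l=1}^k\big(\psi q_l-\beta_{(l)}\big)+\psi\sum_{j\in J}\delta^v_j . \tag{11}$$

For a given seed, define

$$k_0=\big|\{l\le k:\beta_{(l)}<\pi_l\}\big|,\qquad k_1=\big|\{j\in J:\delta^v_j<h\}\big| .$$

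The first set is $\{1,\dots,k_0\}$, because $\beta_{(l)}$ is nondecreasing and $\pi_l$ is nonincreasing. If $k_0>k_1$, then $v$ accepts at least $k_0-k_1$ requests with $\beta^{-v}_j<\pi_{k_0}$. By Lemma C.2, every unit $u_l$ with $l\le k_0-k_1$ is used. Moreover, any used unit $u_l$ serves a request with $\delta^v_j\ge h$, so its margin is at least $(1-\xi)(q_l+h)>0$.

*First segment of (5).* Here $h=0$ and $k_1=0$. The contribution to the expected margin is at least

$$\sum_{l=1}^k\int_0^\psi(1-\xi)\,q_l\,\mathbf 1_{\{\beta_{(l)}<\xi q_l\}}\frac{d\xi}{1-\xi}=\sum_{l=1}^k\big(\psi q_l-\beta_{(l)}\big)^+ . \tag{12}$$

*Second segment of (5).* Here $\xi=\psi$, and each used unit has margin at least $(1-\psi)(\underline q+h)=(1-\psi)\tau\underline q$. Put $\bar h=(\theta-1)\underline q$. The contribution is at least

$$\int_1^\theta(k_0-k_1)(1-\psi)\tau\underline q\ \frac{\psi\,d\tau}{(1-\psi)\tau}=\psi\int_0^{\bar h}\big[(k-k_1)-(k-k_0)\big]\,dh .$$

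The definition of $\theta$ gives $0\le\delta^v_j\le\bar h$, so $k-k_1$ integrates to $\sum_{j\in J}\delta^v_j$. An index $l$ is counted by $k-k_0$ only when $h\le\beta_{(l)}/\psi-q_l$. The contribution is therefore at least

$$\psi\sum_{j\in J}\delta^v_j-\sum_{l=1}^k\big(\beta_{(l)}-\psi q_l\big)^+ . \tag{13}$$

Since $a^+-(-a)^+=a$, the sum of (12) and (13) equals (11). ∎

### C. Bounds on the Gain

**Lemma C.4.** *Suppose that the allocations $x^v\sim y^v$ and the seeds are all independent. Then*

$$\mathbb E\,G\ge\mathbb E\Big[\sum_j\beta_j+\sum_v\Gamma^v(y^v,\beta)\Big].$$

*Proof.* For every node $v$,

$$\mathbb E\,U^v\ge\mathbb E\,\Gamma^v(x^v,\beta^{-v})=\mathbb E\,\Gamma^v(y^v,\beta^{-v})\ge\mathbb E\,\Gamma^v(y^v,\beta).$$

The first step is Lemma C.3. The second holds because $\beta^{-v}$ is independent of $x^v$. The third uses (9) and the monotonicity of the score. We conclude by (10). ∎

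The observed bids depend on the node's own allocation, just as the capacities (3) do. By (9), however, this dependence can only lower the score of every candidate allocation.

**Lemma C.5.** *For every $x\in\mathcal X$ and every $\beta\ge0$,*

$$\sum_j\beta_j+\sum_v\Gamma^v(x^v,\beta)\ge\psi\,\mathrm{OPT}(\sigma,x).$$

*Proof.* The restriction of an optimal assignment to node $v$ is feasible in (7). Summing over $v$ subtracts each $\beta_j$ at most once. ∎

## Appendix D. Proof of Theorem V.1

Feasibility holds by construction.

**Law of the physical allocation.** Condition on all virtual draws over the whole horizon. The states $y^v_t$ and the scores $\Gamma^v_t$ are then fixed, and the physical allocations of different nodes evolve independently. By step 3,

$$y^v_t(S)\,e^{\eta_v(\Gamma^v_t(S)-H_v)}=\zeta\,y^v_{t+1}(S)$$

for some $\zeta\in[e^{-\eta_vH_v},1]$ that does not depend on $S$. If $x^v_t\sim y^v_t$, step 4 redraws with probability $1-\zeta\le\eta_vH_v$, and $x^v_{t+1}$ has law $\zeta y^v_{t+1}+(1-\zeta)y^v_{t+1}=y^v_{t+1}$.

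By induction, $x_t$ has conditional law $\bigotimes_vy^v_t$. The expected number of changes at $v$ is at most $\eta_vH_vT=\sqrt{8|\mathcal M|T}$.

**Gain of one slot.** Given the virtual draws before slot $t$, the physical and virtual runs of slot $t$ have the same law. Applying Lemma C.4 to the virtual run gives

$$\mathbb E\,G_t\ge\mathbb E\Big[\sum_j\hat\beta_{t,j}+\sum_v\Gamma^v(y^v_t,\hat\beta_t)\Big]. \tag{14}$$

**Regret.** On every sequence of rewards in $[0,H]$, exponential weights over $K$ actions with rate $\eta$ has regret at most $(\ln K)/\eta+\eta H^2T/8$ [18, Theorem 2.2]. Since $\ln|\mathcal X^v|\le|\mathcal M|$, every realization and every $x\in\mathcal X$ satisfy

$$\sum_t\Gamma^v(y^v_t,\hat\beta_t)\ge\sum_t\Gamma^v(x^v,\hat\beta_t)-H_v\sqrt{|\mathcal M|T/2}.$$

Summing (14) over $t$, inserting this bound, and applying Lemma C.5 in each slot yields

$$\mathbb E\sum_tG_t\ge\psi\sum_t\mathrm{OPT}(\sigma_t,x)-A\sqrt T .\qquad∎$$

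## Appendix E. Proofs of Propositions V.2 and V.3

*Proposition V.2.* Let $y^v$ be the marginals of $P$. Averaging Lemma C.5 over $x\sim P$ gives, for every $\beta\ge0$,

$$\sum_j\beta_j+\sum_v\Gamma^v(y^v,\beta)\ge\psi\,\mathbb E_{x\sim P}\,\mathrm{OPT}(\sigma,x).$$

Lemma C.4 completes the proof. ∎

*Proposition V.3.* The allocation $x_t$ is independent of $\sigma_t$ and of the physical seeds of slot $t$. The expected gain of $\bar x$ on a fresh sample is therefore $\frac1T\sum_t\mathbb E\,G_t$. Apply Theorem V.1 conditionally on the samples, with a fixed comparator $x$, and take expectations. ∎

## Appendix F. Proofs of the Tightness Results

Parts (a) and (b) of Theorem VI.1 use the complete graph on $\{1,\dots,n+1\}$, with latency $|u-v|$ on edge $(u,v)$. Node $n+1$ is the repository and has no spare budget. All accuracies are equal, and the inference delay at $v\le n$ exceeds that of the repository by $n-v$.

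Any nonempty subset of $\{1,\dots,n\}$, traversed in increasing order and followed by $n+1$, is a shortest path. On such a path, every model at a node $v\le n$ has gain 1. Hence $\theta=1$.

*Proof of (a).* Take one model, with unit size and unit capacity, and give nodes $1,\dots,n$ unit budgets. In each slot, draw an independent uniform permutation $\varphi$ of these nodes. Request $k=1,\dots,n$ passes through $\{\varphi(k),\dots,\varphi(n)\}$. Hosting the model everywhere gives $\mathrm{OPT}=n$.

When request $k$ arrives, each $\varphi(l)$ with $l\ge k$ is conditionally uniform on that set. The request is therefore served at $\varphi(l)$ with probability at most $1/(n-k+1)$. The expected gain of any policy in a slot is at most

$$\sum_{l=1}^n\min\Big\{1,\ \sum_{k=1}^l\frac1{n-k+1}\Big\}=\big(1-1/e+o(1)\big)\,n .$$

Choosing $n$ large proves the claim. ∎

*Proof of (b).* In welfare maximization with coverage valuations, items are divided among agents. For each agent, every item covers an explicitly given subset of that agent's universe. The welfare is the total number of covered elements. Approximating the optimum within any constant above $1-1/e$ is NP-hard [21], [2, Sec. 2.1].

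Create a node of budget 1 for each item, and a task with one unit-size model for each agent. For each agent and each coverable element of her universe, create a request for her task passing through the items that cover it. Set all capacities to the total number of requests. Then $\mathrm{OPT}(\sigma,x)$ is the welfare of the division $x$.

Repeat $\sigma$ in every slot, and fix $c'\in(1-1/e,c)$. For a polynomially large $T$, the assumed regret bound implies that $x_t$, at a uniformly random $t$, has expected welfare at least $c'$ times the optimum. Welfare never exceeds the optimum, so any smaller constant ratio is reached with constant probability. Since welfare can be evaluated exactly, $\mathrm{NP}=\mathrm{RP}$. ∎

*Proof of (c).* A node $v$ can host a single model of capacity 1. It reaches the repository by $n+1$ routes, through distinct relays with zero budget. Choose the latencies so that the gain on route $k$ is $q_k=\theta^{k/n}$ for $k=0,\dots,n$.

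In each slot, one request arrives on each of the routes $0,1,\dots,K$ in this order, where $K$ is drawn independently with $\Pr(K\ge k)=1/q_k$. A deterministic rule that uses the model amounts to choosing an index $k$, and earns $q_k\Pr(K\ge k)=1$. Hence no policy earns more than 1 per slot in expectation. The comparator earns

$$\mathbb E\,q_K=1+n\big(1-\theta^{-1/n}\big),$$

which tends to $1+\ln\theta$ as $n$ grows. ∎

*Proof of Proposition VI.2.* For the upper bound, consider a path formed by node 1, node 2, and the repository. One model of capacity 1 fits on each of the two nodes. Its gain is 1 at node 1 and $1+\epsilon$ at node 2, which has faster hardware. In every slot, a request enters at node 1 and then another enters at node 2. Under any allocation, cheapest-first gains at most $1+\epsilon$. The comparator gains $2+\epsilon$. Letting $\epsilon\to0$ rules out every $c>1/2$.

For achievability, run BIDA with $\psi=1/2$ and the fixed seed $(\xi,\tau)=(1/2,1)$. The highest bid now belongs to the cheapest model. In the proof of Lemma C.3, each unit $u_l$ with $\beta_{(l)}<q_l/2$ is used and has margin $q_l/2$. The total margin is thus at least $\sum_l(q_l/2-\beta_{(l)})$, which is (11). The rest of the proof of Theorem V.1 is unchanged. ∎
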